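# An Approximate Index Theorem for Multi-Armed Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits whose arms are partitioned into clusters, with the arms of a cluster governed by a common unknown parameter. When these parameters have independent priors, the optimal policy solves a dynamic program whose size is exponential in the number of clusters, and the Gittins index theorem does not apply. We show that it nevertheless suffices to plan for one cluster at a time. We give an index policy whose Bayesian regret at every horizon $n\le T$ is at most $C\log T\log\log T$ times that of the optimal policy, plus $8/T$. The constant $C$ does not depend on the number of clusters, the number of arms, the parameter spaces, the prior or the observation laws. Apart from independence across clusters, we assume only that mean rewards lie in $[0,1]$. For clusters with boundedly many arms and outcomes, the policy runs in polynomial time. In contrast, there are instances on which every policy that selects the arm within a cluster from that cluster's own history, as Gittins-type rules do, loses a factor $\Omega(\sqrt T)$.

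## 1 Introduction

In the multi-armed bandit problem, a decision maker (DM) repeatedly pulls one of $M$ arms with unknown reward distributions. She tries to minimize her regret relative to the best arm. Often the arms are dependent. Two doses of one drug, or two advertisements from one campaign, respond to the same unknown quantities, so pulling one is informative about the other.

Pandey et al. (2007) and Singh et al. (2020) model this by dividing the arms into $K$ clusters, each with its own parameter. The model is attractive because it promises to replace one large problem by $K$ small ones. This paper asks whether the promise can be kept: *does the ability to plan within a single cluster suffice for nearly optimal regret in the whole system?*

When every cluster is a single arm, the theorem of Gittins (1979) answers the discounted version of the question. With dependent arms, the DM must also decide how to explore a cluster, and the right way depends on the other clusters. An informative but poorly paying arm may be worth pulling only if a rival cluster turns out to be competitive. Experiments on two clusters may be valuable together and useless separately. Even the regret of a pull depends on the other clusters, since they help determine the best mean reward.

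We show that all these interactions together cost at most a factor $O(\log T\log\log T)$, for every cluster model and every product prior.

### 1.1 Existing Works

*Bandits with Dependent Arms*: Atan et al. (2015), Wang et al. (2018) and Singh et al. (2020) give greedy or optimistic policies with frequentist guarantees. In particular, the UCB-D algorithm of Singh et al. has regret $O(K\log T)$. These works assume that every arm is informative about its cluster's parameter; Singh et al. require the KL divergences of arms in a cluster to be comparable. Without such an assumption, optimism can be far from optimal (Lattimore and Szepesvári, 2017). We make no assumption of this kind, and our criterion is Bayesian.

*Index Rules and Superprocesses*: Pandey et al. (2007) propose a Gittins-type rule over clusters. As Singh et al. point out, its analysis concerns discounted rewards. A cluster is an example of a bandit superprocess. For superprocesses, an index rule is optimal when the best control of each process does not depend on the outside option (Whittle, 1980). Otherwise Whittle's construction gives only an upper bound on the value (Brown and Smith, 2013).

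*Approximating the Optimal Policy*: Constant-factor approximations of the optimal *reward* are known for Bayesian bandits, superprocesses and related search problems (Guha and Munagala, 2013; Ma, 2018; Chawla et al., 2025). Such a guarantee is compatible with linear regret. For independent arms, Sellke and Valiant (2026) prove that Thompson sampling makes at most twice the optimal expected number of suboptimal pulls, as conjectured by Guha and Munagala (2014). Al-Thani and Nagarajan (2025) approximate the cost of finding a nearly extreme value among independent variables, each revealed by one query. In these last two settings there is no choice of how to explore an alternative.

*Structured Bandits*: General methods attain asymptotically optimal regret (Graves and Lai, 1997; Combes et al., 2017), or finite-time bounds involving an entropy or an estimation complexity (Russo and Van Roy, 2018; Foster et al., 2021). They do not bound the ratio to the optimal regret for a given prior and horizon.

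*Lookahead on One Alternative*: Planning many samples ahead on a single alternative is the idea behind the KG(\*) rule of Frazier and Powell (2010) and the blinkered policy of Hay et al. (2012). Maximizing progress per unit cost is standard in adaptive covering (Golovin and Krause, 2011), and is related to information-directed sampling. Our policy uses both ideas. What is new is the measure of progress, and the proof that it makes single-cluster lookahead nearly optimal.

### 1.2 Our Contributions

- We define an index for each cluster through a planning problem on that cluster alone. We lower-bound the regret of *every* policy in terms of the largest index (Theorem 3.1).
- We propose the index policy RI-D. Its regret is within a factor $O(\log T\log\log T)$ of the Bayes-optimal regret at all horizons up to $T$, up to an additive $8/T$ (Theorem 6.1). A variant needs neither a horizon nor a discount factor (Corollary 6.1).
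- For clusters with boundedly many arms and outcomes, RI-D runs in polynomial time (Corollary 6.2). We know of no earlier efficient policy with a comparable guarantee, even for two Bernoulli arms per cluster.
- We show that some communication between clusters is necessary. Rules of the classical type can have regret $\Omega(T^{1/4})$ when the optimal regret is at most $1$, and can lose a factor $\Omega(\sqrt T)$ (Theorem 2.1).
- Our main tool is a concentration inequality for posteriors under adaptive sampling, with no dependence on $K$ (Theorem 5.1).

The universal constants are very large, and we have not tried to optimize them.

## 2 Problem Studied

The arms $[M]=\{1,\dots,M\}$ are partitioned into known clusters $\mathcal C_1,\dots,\mathcal C_K$. Cluster $k$ has an unknown parameter $\theta_k$. At time $t$ the DM pulls an arm $u(t)$. If she pulls $a\in\mathcal C_k$, she earns a reward with mean $\mu_a=\mu_a(\theta_k)$ and observes a sample from a known density $f_a(\cdot,\theta_k)$. Given $\theta=(\theta_1,\dots,\theta_K)$ and the arm, this sample is independent of the past. The observation is usually the reward, but we do not require this. All spaces are standard Borel and all maps are measurable.

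Write
$$V_k=\max_{a\in\mathcal C_k}\mu_a,\qquad V=\max_k V_k,\qquad W_k=\max_{j\ne k}V_j,$$
with $W_1=0$ if $K=1$. A policy $\pi$ chooses each arm from the history and independent randomness. Its regret under a prior $\rho$, and the optimal regret, are
$$R_\rho(\pi,n)=\mathbb E_{\theta\sim\rho}\sum_{t=1}^n\big(V-\mu_{u(t)}\big),\qquad R^\star_\rho(n)=\inf_\pi R_\rho(\pi,n).$$

### 2.1 Assumptions

**Assumption 1.** The parameters $\theta_1,\dots,\theta_K$ are independent under the prior, and every $\mu_a$ takes values in $[0,1]$.

We call a product distribution of $\theta$ a *belief*. By Bayes' formula every posterior is a belief, and a pull in cluster $k$ changes only its $k$-th factor.

### 2.2 Notation

Let $z_+=\max(z,0)$, $z_-=(-z)_+$ and $h(z)=(\sqrt z-1)^2$. The function $h$ is convex on $[0,\infty)$. For a belief $\rho$ put
$$U(\rho)=\mathbb E_\rho V,\qquad c_a(\rho)=\mathbb E_\rho(V-\mu_a),\qquad \Delta(\rho)=\min_a c_a(\rho).$$
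An arm attaining this minimum is called *greedy*.

Fix an integer $T\ge16$ and set
$$\epsilon=10^{-3},\qquad \delta=T^{-2},\qquad G=\frac{2}{\epsilon\delta},\qquad \Lambda=\log_{1+\epsilon}\frac1{\epsilon\delta}.$$
Let $\mathcal G=\{0,1/G,\dots,1\}$. Define $p\in(1/2,1)$ and $\gamma$ by
$$(2\Lambda+4)^{1/p-1}=1+\epsilon,\qquad \gamma=10^{-13}(1-p).$$
Since $\Lambda=O(\log T)$, we have $1/\gamma=O(\log\log T)$.

### 2.3 The Potential and the Index

A *chart* consists of an arm $a$, say in cluster $j$, and points $0=w_0<w_1<\dots<w_l=1$ of $\mathcal G$. Its terms are
$$x_0(\rho)=\delta+\mathbb E_\rho(V_j-\mu_a),\qquad x_i(\rho)=(w_i-w_{i-1})\,\rho\big(V_j<w_i,\ W_j>w_{i-1}\big),\quad 1\le i\le l.$$
For a *level* $w\in\mathcal G$, let $s_\pm(\rho)=\delta+\mathbb E_\rho(V-w)_\pm$. Define
$$N(\rho)=\min_{\text{charts}}\sum_{i=0}^l x_i(\rho)^p,\qquad S(\rho)=\min_{w\in\mathcal G}\big(s_+(\rho)^p+s_-(\rho)^p\big),\qquad \Phi=(NS)^{1/4}.$$
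We call $\Phi$ the *potential*. Lemma D.1 shows that every belief satisfies
$$(1-5\epsilon)N^{1/p}\le\Delta+\delta\le N^{1/p},\qquad 1/T\le\Phi\le2. \tag{1}$$

Thus $N^{1/p}$ is essentially the regret of a greedy pull, split according to the level at which another cluster overtakes cluster $j$. Since $p<1$, learning where this might happen counts as progress even if $\Delta$ does not change. The factor $S$ measures uncertainty about the best mean reward. Resolving it also counts as progress, because it changes the cost of exploring the other clusters.

**Definition 1 (Index).** An *experiment* on cluster $k$ is a deterministic adaptive rule that pulls only arms of $\mathcal C_k$ and stops after at least one and at most $T$ pulls. Suppose an experiment $e$ starts from the belief $\rho$ and ends at the random belief $\rho'$. Its *cost* $\kappa(e)$ is its expected regret, which is the expected sum of $c_a(\text{current belief})$ over its pulls $a$. Its *gain* is
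$$g(e)=1-\frac{\mathbb E\,\Phi(\rho')}{\Phi(\rho)}.$$
When $\Delta(\rho)>0$, the index of cluster $k$ and the largest index are
$$\nu_k(\rho)=\sup_{e\text{ on cluster }k}\frac{g(e)}{\kappa(e)},\qquad \nu(\rho)=\max_k\nu_k(\rho).$$

Gains lie in $[0,1]$ by Lemma A.1, and costs are at least $\Delta(\rho)$. Hence $\nu\le1/\Delta$.

In the problem defining $\nu_k$, the other clusters are frozen. A cluster $j\ne k$ enters only through the distribution of the scalar $V_j$ and the number $\max_{a\in\mathcal C_j}\mathbb E_\rho\mu_a$.

### 2.4 Comparing Our Index with That of Pandey et al.

The classical approach uses no information about the other clusters when it chooses an arm within a cluster. We borrow the terminology of Chawla et al. (2025).

**Definition 2 (Committed Policy).** A policy is *committed* if, whenever it visits a cluster, the arm it pulls is determined by the earlier pulls and observations in that cluster and by independent randomness. The choice of cluster is unrestricted.

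This class contains every rule that computes an index and an arm for each cluster from that cluster's own state.

*Example 1.* Let $T^{-1/2}\le\eta\le1$ and $d=1/(8\sqrt T)$.

- Cluster 1 contains only arm 1, which always pays $\theta_1$. The parameter $\theta_1$ equals $1/2$ with probability $q=1/(2\eta\sqrt T)$, and equals $1/2-2d$ otherwise.
- Cluster 2 has a uniform parameter $\theta_2\in\{-1,1\}$ and contains arms 2 and 3. Arm 2 is Bernoulli with mean $1/2+\theta_2d$. Arm 3 pays $0$ with probability $1-\eta$. Otherwise it pays $1/4$ if $\theta_2=1$ and $1/8$ if $\theta_2=-1$.

Rewards are observed. Arm 3 is a costly test that is needed only when $\theta_1=1/2$, in the spirit of Pandora's box with optional inspection (Doval, 2018).

**Theorem 2.1.** *In Example 1, $R^\star_\rho(T)\le1/(\eta^2\sqrt T)$, while every committed policy has $R_\rho(\pi,T)\ge2^{-12}/\eta$.*

The proof is in Appendix C. The choice $\eta=1$ gives a ratio $\Omega(\sqrt T)$. The choice $\eta=T^{-1/4}$ gives regret $\Omega(T^{1/4})$ against an optimum of at most $1$. Thompson sampling never pulls arm 3, so the lower bound applies to it as well.

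## 3 Lower Bound on Regret

The next theorem is the core of the paper. It says that if no single cluster offers cheap progress, then no policy can do much better than playing greedily unless it pays heavily, however it coordinates the clusters.

**Theorem 3.1.** *Let $\rho$ be a belief with $\Delta(\rho)\ge\delta$. For every policy $\pi$ and every $n\le T$,*
$$R_\rho(\pi,n)\ \ge\ \min\Big\{\frac{n\Delta(\rho)}{12},\ \frac{\gamma}{\nu(\rho)}\Big\},$$
*where $\gamma/0=\infty$.*

The proof is in Appendix A. It splits $\pi$ into $K$ experiments. The $k$-th runs $\pi$ on the real cluster $k$ and on simulated copies of the others. Such projections are familiar from reward approximation (Guha and Munagala, 2013). Here the difficulty is that projection preserves neither progress nor regret. We stop $\pi$ at a time up to which both can be controlled.

## 4 Ratio Index for Dependent Arms (RI-D)

> **Algorithm 1: RI-D.** Input: the prior $\rho$, the bound $T$, and an accuracy $\alpha\ge1$.
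>
> While $\Delta(\rho)\ge\delta$, perform the following iteration.
>
> 1. Choose a cluster and an experiment $e$ on it with $g(e)/\kappa(e)\ge\nu(\rho)/\alpha$.
> 2. Run $e$ to its end. Whenever $e$ calls for an arm $a$, first pull a greedy arm $\lfloor c_a(\rho)/(\Delta(\rho)+\delta)\rfloor$ times and discard those observations. Then pull $a$ and update $\rho$.
>
> After the loop, pull a fixed greedy arm forever.

The inserted greedy pulls spread expensive exploration over time. This lets the same policy serve all horizons up to $T$.

Step 1 can be carried out with $\alpha=2$ by single-cluster dynamic programming. For $\lambda>0$, backward induction on cluster $k$ finds an experiment maximizing $g(e)-\lambda\kappa(e)$. Take the largest $\lambda\in\{2^i:i\in\mathbb Z\}$ for which some cluster has a nonnegative maximum. Its maximizer has ratio at least $\lambda\ge\nu(\rho)/2$. If $\nu(\rho)=0$, any experiment will do.

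## 5 Concentration Results for Posteriors

Fix a reference belief $\rho$. For a belief $\sigma$, let $\sigma^{(k)}$ be the belief whose $k$-th factor is that of $\sigma$ and whose other factors are those of $\rho$.

Run any policy from $\rho$. Let $\mathcal F_t$ be generated by its random seed and its first $t$ pulls and observations, and let $\sigma_t$ be the posterior. Then $\sigma_t^{(k)}$ uses only the data from cluster $k$. For each event $E$ determined by $\theta$, both $\sigma_t(E)$ and $\sigma_t^{(k)}(E)$ are martingales. For the latter, note that it is the posterior expectation of $\rho(E\mid\theta_k)$.

**Theorem 5.1.** *Let $E=\{V_j<w,\ W_j>w'\}$ satisfy $\rho(E)>0$, and let $\tau$ be a bounded stopping time. Then*
$$\mathbb E\Big(1-\frac{\sigma_\tau(E)}{\rho(E)}\Big)_+\le13\,b^{1/4},\qquad\text{where}\quad b=\sum_{k=1}^K\mathbb E\,h\Big(\frac{\sigma^{(k)}_\tau(E)}{\rho(E)}\Big).$$

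The proof is in Appendix B. The bound depends neither on $K$ nor on how rare $E$ is. It resembles Hellinger subadditivity in communication complexity (Jayram, 2009), but the form of $E$ is essential. If $E$ is the event that two fair bits in different clusters agree, then revealing both bits decides $E$ while $b=0$.

## 6 Regret Analysis

In this section, conditional expectations refer to the observations that RI-D retains. Its actions are functions of those observations, so the conditional regret of pulling $a$ is $c_a$ evaluated at the current belief. A *block* consists of one pull requested by an experiment and the greedy pulls inserted before it.

**Lemma 6.1.** *Consider a block that starts at the belief $\rho$ and ends with arm $a$. Its conditional regret is at most $2c_a(\rho)$. Any initial segment of $l$ rounds has conditional regret at most $2l(\Delta(\rho)+\delta)$.*

*Proof.* Let $m=\lfloor c_a/(\Delta+\delta)\rfloor$. The block has regret $m\Delta+c_a\le2c_a$. Since $c_a<(m+1)(\Delta+\delta)$, this regret is also at most $2(m+1)(\Delta+\delta)$. A proper initial segment contains only greedy pulls. ∎

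**Theorem 6.1 (Approximate Index Theorem).** *Under Assumption 1, for every prior $\rho$ and every $n\le T$,*
$$R_\rho(\text{RI-D},n)\le\Big(24+\frac{2\alpha(3\log T+1)}{\gamma}\Big)R^\star_\rho(n)+\frac8T .$$
*In particular, for a universal constant $C$,*
$$R_\rho(\text{RI-D},n)\le C\alpha\,\log T\,\log\log T\cdot R^\star_\rho(n)+\frac8T .$$

Since $R^\star_\rho(n)\ge\Delta(\rho)$, the guarantee is purely multiplicative once $T\ge1/\Delta(\rho)$.

*Proof.* Fix $n\le T$ and a competing policy $\pi$. Let $r(\theta)\in[0,n]$ be its expected regret over $n$ rounds given $\theta$.

Let RI-D run indefinitely. Let $\rho_0=\rho,\rho_1,\dots$ be its beliefs after $0,1,\dots$ iterations. Write $g_j$ and $\kappa_j$ for the gain and cost of the experiment chosen at $\rho_j$, and put
$$A_j=\sum_{i<j}g_i,\qquad r_j=\mathbb E_{\rho_j}r(\theta)=R_{\rho_j}(\pi,n).$$
Let $J$ be the first $j$ at which one of the following holds:
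$$\text{(a) }\Delta(\rho_j)<\delta,\qquad\text{(b) }n\Delta(\rho_j)\le12r_j,\qquad\text{(c) }A_j>3\log T,\qquad\text{(d) }j=n.$$

*The first $J$ iterations.* For $j<J$, conditions (a) and (b) fail. Theorem 3.1 therefore gives
$$\nu(\rho_j)\ge\gamma/r_j\ge\gamma/T, \tag{2}$$
so $\kappa_j\le\alpha g_jr_j/\gamma$. The variable $g_j\mathbf 1\{j<J\}$ is determined by the history at $\rho_j$, and $r_j$ is the conditional expectation of $r(\theta)$ given that history. Also $A_J\le3\log T+1$. By Lemma 6.1, these iterations have expected regret at most
$$2\,\mathbb E\sum_{j<J}\kappa_j\le\frac{2\alpha}{\gamma}\,\mathbb E\sum_{j<J}g_jr_j=\frac{2\alpha}{\gamma}\,\mathbb E\big[r(\theta)A_J\big]\le\frac{2\alpha}{\gamma}(3\log T+1)\,r_0 .$$

*The remaining rounds.* Since $(1-g)e^{g}\le1$, the process $\Phi(\rho_j)e^{A_j}$ stopped at $J$ is a supermartingale. Using $1/T\le\Phi\le2$, we obtain
$$\mathbb P(A_J>3\log T)\le2T^{-2}.$$

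If $J=n$, no rounds remain. In real time, $\Delta$ of the current belief is a minimum of martingales and hence a supermartingale. By Lemma 6.1 and optional stopping, the remaining rounds up to $n$ have expected regret at most
$$2n\delta+2n\,\mathbb E\big[\Delta(\rho_J)\mathbf 1\{J<n\}\big]\le4n\delta+24\,\mathbb E r_J+4nT^{-2}\le24r_0+\frac8T .$$
The first inequality treats the cases (a), (b) and (c) in turn. The second uses $\mathbb Er_J=r_0$.

Adding the two bounds and taking the infimum over $\pi$ completes the proof. ∎

**Corollary 6.1.** *There is a universal constant $C$ such that, for each prior, a single policy built from RI-D has both of the following properties.*

1. *For every $n\ge16$, its regret is at most $C\log n\log\log n\cdot R^\star_\rho(n)+1$.*
2. *For every discount factor $\beta\in[15/16,1)$, its discounted regret is at most $C\log n_\beta\log\log n_\beta$ times the optimal discounted regret, plus $1$. Here $n_\beta=\lceil1/(1-\beta)\rceil$.*

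*Proof.* For $i=2,3,\dots$, restart RI-D from the prior with $\alpha=2$ and $T=T_i=2^{2^i}$, and run it for $T_i$ rounds. Every stage begun by time $n$ has $T_i\le n^2$. The factors $\log T_i\log\log T_i$ grow at least geometrically, $R_\rho^\star$ is nondecreasing, and $\sum_i8/T_i<1$. Summing Theorem 6.1 over the stages proves part 1.

The discounted regret of a policy equals $(1-\beta)\sum_{n\ge1}\beta^{n-1}R_\rho(\pi,n)$. Its optimal value is therefore at least $\beta^{n_\beta}R^\star_\rho(n_\beta)\ge R^\star_\rho(n_\beta)/4$. Restarting a policy every $n_\beta$ rounds shows that $R^\star_\rho(n)\le\lceil n/n_\beta\rceil R^\star_\rho(n_\beta)$. Insert this into part 1, applied at the horizon $\max(n,16)$, and sum over $n$ with the geometric weights. ∎

**Corollary 6.2.** *Suppose each cluster has at most $m$ arms and at most $P$ explicitly listed parameter values, and each arm has at most $o$ possible observations. Then the bound of Theorem 6.1 with $\alpha=2$ is attained using $(T+1)^{mo}\,\mathrm{poly}(K,P,m,o,T)$ arithmetic operations, where evaluating a real power counts as one operation.*

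*Proof.* During an experiment, the belief is determined by the counts of (arm, observation) pairs. There are at most $(T+1)^{mo}$ such states.

At each state, the variables $V_k$, $W_k$ and $V$ take at most $KP$ values, so the $c_a$ and $S$ can be computed in polynomial time. For a fixed arm, the best chart is a shortest path from $0$ to $1$ through $\mathcal G$. Hence $N$ can also be computed in polynomial time.

By (2), the proof of Theorem 6.1 uses the accuracy of Step 1 only when $\nu\ge\gamma/T$. Inside the loop, $\nu\le T^2$. It thus suffices to try the $O(\log T)$ powers of two in $[\gamma/(2T),T^2]$, and to use any experiment if none succeeds. There are at most $T$ iterations. ∎

By comparison, the joint dynamic program tracks $Kmo$ counts.

## 7 Conclusions

Bandits with dependent arms decompose over clusters, up to a factor $O(\log T\log\log T)$ in Bayesian regret. The decomposition requires each cluster to see a summary of the others. Without one, the loss can be polynomial in $T$.

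We do not know whether an efficient policy can achieve a constant factor. Nor do we remove the difficulty of planning within one large cluster, although any $\alpha$-approximate solver for the index problem can be used at the cost of a factor $\alpha$.

## References

- Al-Thani, H. and Nagarajan, V. (2025). Identifying approximate minimizers under stochastic uncertainty. arXiv:2504.17019.
- Atan, O., Tekin, C. and van der Schaar, M. (2015). Global multi-armed bandits with Hölder continuity. *AISTATS*.
- Brown, D. B. and Smith, J. E. (2013). Optimal sequential exploration: bandits, clairvoyants, and wildcats. *Operations Research* 61.
- Chawla, S., Christou, D. and Dang, T. (2025). Commitment gap via correlation gap. arXiv:2508.20246.
- Combes, R., Magureanu, S. and Proutiere, A. (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory* 175.
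- Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Frazier, P. I. and Powell, W. B. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis* 7.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Royal Statistical Society B* 41.
- Golovin, D. and Krause, A. (2011). Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR* 42.
- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization* 35.
- Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
- Guha, S. and Munagala, K. (2014). Stochastic regret minimization via Thompson sampling. *COLT*.
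- Hay, N., Russell, S., Tolpin, D. and Shimony, S. E. (2012). Selecting computations: theory and applications. *UAI*.
- Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Ma, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research* 43.
- Pandey, S., Chakrabarti, D. and Agarwal, D. (2007). Multi-armed bandit problems with dependent arms. *ICML*.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research* 66.
- Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Singh, R., Liu, F., Sun, Y. and Shroff, N. (2020). Multi-armed bandits with dependent arms. arXiv:2010.09478. Journal version: *Machine Learning* 113 (2024), 45–71.
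- Wang, Z., Zhou, R. and Shen, C. (2018). Regional multi-armed bandits. *AISTATS*.
- Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. Royal Statistical Society B* 42.

# Appendix

## A Proof of Theorem 3.1 (Lower Bound)

Fix a chart attaining $N(\rho)$ and a level attaining $S(\rho)$. Throughout this appendix, $x_i(\cdot)$ and $s_\pm(\cdot)$ refer to these fixed choices. Put $D=N(\rho)^{1/p}$ and $\Sigma=S(\rho)^{1/p}$. Since $p<1$,
$$\sum_ix_i(\rho)\le D,\qquad s_+(\rho)+s_-(\rho)\le\Sigma.$$
We measure how far a belief $\sigma$ has moved from $\rho$ by
$$H(\sigma)=h\Big(\frac{N(\sigma)}{N(\rho)}\Big)+\frac1D\sum_i\Big(\sqrt{x_i(\sigma)}-\sqrt{x_i(\rho)}\Big)^2+\frac1\Sigma\sum_\pm\Big(\sqrt{s_\pm(\sigma)}-\sqrt{s_\pm(\rho)}\Big)^2 .$$

The first lemma converts movement into gain.

**Lemma A.1.** *An experiment $e$ that leads from $\rho$ to $\rho'$ satisfies $g(e)\ge\frac{1-p}{4}\,\mathbb E H(\rho')$.*

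*Proof.* Primes denote values at $\rho'$, and unprimed symbols denote values at $\rho$. By the AM–GM inequality,
$$\Phi'/\Phi\le\tfrac12\sqrt{N'/N}+\tfrac12\sqrt{S'/S}.$$
Since $1-\sqrt z=\frac12(1-z)+\frac12h(z)$, it follows that
$$4g(e)\ge\mathbb E\,h(N'/N)+\big(1-\mathbb EN'/N\big)+\big(1-\mathbb ES'/S\big). \tag{3}$$

Weighted AM–GM gives, for $z\ge0$,
$$z^p\le2(1-p)\sqrt z+(2p-1)z=1+p(z-1)-(1-p)h(z).$$
Each $x_i$ is the expectation of a fixed nonnegative function of $\theta$. So $\mathbb Ex_i'=x_i$, and terms with $x_i=0$ stay zero almost surely. Summing over the other terms and using $N'\le\sum_i(x_i')^p$, we get
$$1-\frac{\mathbb EN'}{N}\ge(1-p)\sum_i\Big(\frac{x_i}{D}\Big)^p\,\mathbb E\,h\Big(\frac{x_i'}{x_i}\Big)\ge\frac{1-p}{D}\sum_i\mathbb E\big(\sqrt{x_i'}-\sqrt{x_i}\big)^2 .$$
The last step uses $(x_i/D)^p\ge x_i/D$. The same argument applies to $S$, with $s_\pm$ and $\Sigma$. Substituting both bounds into (3) proves the lemma. ∎

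Relabel the clusters so that the chart's arm $a_0$ lies in cluster 1. Define
$$Y(\sigma)=\mathbb E_\sigma(W_1-V_1)_+=\mathbb E_\sigma(V-V_1),\qquad Z(\sigma)=\sum_{i\ge1}x_i(\sigma).$$
Then $U(\sigma)=\mathbb E_\sigma V_1+Y(\sigma)$. By (11) below, $Y(\sigma)\le Z(\sigma)$ for every belief $\sigma$.

At $\rho$ we have $x_0+Z\le D$, while (1) gives $x_0+Y=\delta+c_{a_0}\ge(1-5\epsilon)D$. Also $D\ge\Delta(\rho)+\delta\ge2\delta$. Hence
$$Z(\rho)\le D,\qquad Z(\rho)-Y(\rho)\le5\epsilon D,\qquad\delta\le D/2. \tag{4}$$

Recall the notation $\sigma^{(k)}$ from Section 5. Call a belief $\sigma$ *close* if

- (i) $H(\sigma^{(k)})\le\epsilon^2$ for every $k$, and
- (ii) $Y(\sigma)\ge Z(\rho)-100\epsilon D$.

The belief $\rho$ is itself close. The next lemma shows that at a close belief, ignoring the data from the other clusters at most doubles the regret of a pull.

**Lemma A.2.** *If $\sigma$ is close and $a\in\mathcal C_k$, then $c_a(\sigma)\ge\frac12c_a(\sigma^{(k)})\ge D/6$.*

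*Proof.* For $x,y\ge0$ we have $|y-x|\le(\sqrt y-\sqrt x)^2+2\sqrt x\,|\sqrt y-\sqrt x|$. By (i) and the Cauchy–Schwarz inequality, for every cluster $j$,
$$\sum_i|x_i(\sigma^{(j)})-x_i(\rho)|\le3\epsilon D,\qquad\sum_\pm|s_\pm(\sigma^{(j)})-s_\pm(\rho)|\le3\epsilon\Sigma .$$
Since $Y\le Z$ and $U=w+s_+-s_-$, where $w$ is the fixed level, this yields
$$Y(\sigma^{(j)})\le Z(\rho)+3\epsilon D,\qquad|U(\sigma^{(j)})-U(\rho)|\le3\epsilon\Sigma. \tag{5}$$

Write $\ell=c_a(\sigma^{(k)})$. Condition (i) also gives $N(\sigma^{(k)})^{1/p}\ge(1-\epsilon)^{2/p}D\ge(1-4\epsilon)D$. By (1) and (4),
$$\ell\ge\Delta(\sigma^{(k)})\ge(1-9\epsilon)D-\delta\ge D/3. \tag{6}$$

The mean of $\mu_a$ is the same under $\sigma$ and $\sigma^{(k)}$, so $\ell-c_a(\sigma)=U(\sigma^{(k)})-U(\sigma)$. It remains to bound this difference by $\ell/2$.

*Case $k=1$.* By (5) and (ii), the difference is $Y(\sigma^{(1)})-Y(\sigma)\le103\epsilon D\le\ell/2$.

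*Case $k\ne1$.* The difference is
$$\big[\mathbb E_\rho V_1-\mathbb E_\sigma V_1\big]+\big[Y(\sigma^{(k)})-Y(\sigma)\big].$$
The second bracket is again at most $103\epsilon D$. By (4) and (5), the first equals
$$U(\rho)-U(\sigma^{(1)})+Y(\sigma^{(1)})-Y(\rho)\le3\epsilon\Sigma+8\epsilon D .$$
Therefore
$$\ell-c_a(\sigma)\le3\epsilon\Sigma+111\epsilon D. \tag{7}$$

We now bound $\Sigma$ in terms of $\ell$. Let $\bar\mu=\mathbb E_\sigma\mu_a$. Under $\sigma^{(k)}$, the variable $V_1$ has the same law as under $\rho$ and is independent of $\mu_a$. Jensen's inequality and the bound $|V_1-\mu_a|\le(V-V_1)+(V-\mu_a)$ give
$$\mathbb E_\rho|V_1-\bar\mu|\le\mathbb E_{\sigma^{(k)}}|V_1-\mu_a|\le Y(\sigma^{(k)})+\ell .$$
Consequently
$$\mathbb E_\rho|V-\bar\mu|\le Y(\rho)+Y(\sigma^{(k)})+\ell\le(2+3\epsilon)D+\ell.$$
In the definition of $S(\rho)$, try a level within $\delta$ of $\bar\mu$. Since $(y^p+z^p)^{1/p}\le2(y+z)$ for $y,z\ge0$, we obtain from (4) and (6) that
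$$\Sigma\le2\big(3\delta+(2+3\epsilon)D+\ell\big)\le24\ell .$$
The right side of (7) is thus at most $(72+333)\epsilon\ell\le\ell/2$. ∎

*Proof of Theorem 3.1.* Write $R=R_\rho(\pi,n)$ and $\nu=\nu(\rho)$. We assume $\nu R\le\gamma$ and prove $R\ge nD/12$. This suffices because $D\ge\Delta(\rho)$.

Run $\pi$ from $\rho$, with posteriors $\sigma_t$. Let $\tau$ be the first $t\le n$ at which $\sigma_t$ is not close, and let $\tau=n$ if there is no such time.

*Step 1: projecting onto one cluster.* For each $k$, define a randomized experiment $e_k$ as follows. Draw fictitious parameters for the other clusters from $\rho$. Run $\pi$ until $\tau$, making its pulls in $\mathcal C_k$ for real and simulating all its other pulls.

Because $\rho$ is a product, the combined history has the same law as in a real run of $\pi$. After $t$ simulated rounds, the belief about the real parameters is $\sigma_t^{(k)}$.

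Conditionally on its internal randomness, $e_k$ either is an experiment in the sense of Definition 1 or makes no pull. In the latter case its gain, cost and movement are all zero. Averaging Lemma A.1 and the inequality $g\le\nu\kappa$ over this randomness gives
$$\frac{1-p}{4}\,\mathbb EH(\sigma_\tau^{(k)})\le\nu\,\mathbb E\sum_{t=0}^{\tau-1}\mathbf 1\{u(t+1)\in\mathcal C_k\}\,c_{u(t+1)}(\sigma_t^{(k)}).$$
For $t<\tau$, Lemma A.2 bounds each cost by $2c_{u(t+1)}(\sigma_t)$. Summed over $k$, the right sides are therefore at most $2\nu R$. Hence
$$B:=\sum_k\mathbb EH(\sigma^{(k)}_\tau)\le\frac{8\nu R}{1-p}\le10^{-12}. \tag{8}$$

*Step 2: $\sigma_\tau$ is close with probability at least $1/2$.* By Markov's inequality, (i) fails at $\tau$ with probability at most $B/\epsilon^2\le10^{-6}$. If (ii) fails at $\tau$, then
$$Z(\sigma_\tau)-Y(\sigma_\tau)>50\epsilon D\qquad\text{or}\qquad Z(\rho)-Z(\sigma_\tau)>50\epsilon D .$$

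The process $Z(\sigma_t)-Y(\sigma_t)$ is a nonnegative martingale whose initial value is at most $5\epsilon D$. So the first event has probability at most $0.1$.

For the second event, apply Theorem 5.1 to the event defining each term $x_i$ with $i\ge1$ and $x_i(\rho)>0$. Let $b_i$ be the corresponding value of $b$, and let $\omega_i=x_i(\rho)/D$. Then $\sum_i\omega_i\le1$, and $\sum_i\omega_ib_i\le B$ by the definition of $H$. Jensen's inequality and (8) give
$$\frac1D\,\mathbb E\big(Z(\rho)-Z(\sigma_\tau)\big)_+\le13\sum_i\omega_ib_i^{1/4}\le13B^{1/4}\le0.013 .$$
So the second event has probability at most $0.26$. The three failure probabilities sum to less than $1/2$.

*Step 3.* If $\sigma_\tau$ is close, then $\tau=n$. Hence $\mathbb E\tau\ge n/2$, and Lemma A.2 gives
$$R\ge\mathbb E\sum_{t=0}^{\tau-1}c_{u(t+1)}(\sigma_t)\ge\frac D6\,\mathbb E\tau\ge\frac{nD}{12}.\qquad∎$$

## B Proof of Theorem 5.1 (Concentration of Posteriors)

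We may assume that $j=1$ and $b\le1$. Put
$$X^k_t=\frac{\sigma_t^{(k)}(E)}{\rho(E)},\qquad b_k=\mathbb E\,h(X_\tau^k),\qquad q=\rho(W_1>w'),\qquad Q_t=\frac{\sigma_t(W_1>w')}{q}.$$
The processes $X^k$ and $Q$ are bounded nonnegative martingales that start at $1$.

By independence, $\sigma_t(E)/\rho(E)=X^1_tQ_t$. For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$ and $(1-x)_+\le2\sqrt{h(x)}$. Thus
$$\mathbb E(1-X^1_\tau Q_\tau)_+\le2\sqrt b+\mathbb E(1-Q_\tau)_+ . \tag{9}$$
If $q=1$, then $Q\equiv1$ and we are done. Assume $q<1$. From now on, sums and products run over $k\ne1$.

Let $\tau'$ be the minimum of $\tau$ and the first time that some $X^k$ with $k\ne1$ exceeds $4$. Each $h(X^k_t)$ is a submartingale, and $h\ge1$ on $[4,\infty)$. Therefore
$$\mathbb E\,h(X^k_{\tau'})\le b_k,\qquad\mathbb P(\tau'<\tau)\le b. \tag{10}$$
Define $L=\sum_k(X^k_{\tau'}-1)$.

**Lemma B.1.** $\mathbb EL_-\le4\sqrt b$.

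*Proof.* The process $\sqrt{X^k_t}$ is a supermartingale. Write its Doob decomposition as $\sqrt{X_t^k}-1=m^k_t-I^k_t$, where $m^k$ is a martingale, $I^k$ is predictable and nondecreasing, and both start at $0$. Since $\mathbb EX^k_{\tau'}=1$,
$$\mathbb EI^k_{\tau'}=1-\mathbb E\sqrt{X^k_{\tau'}}=\tfrac12\,\mathbb E\,h(X^k_{\tau'})\le b_k/2 .$$

For $t<\tau'$, write $\iota=I^k_{t+1}-I^k_t$. Then
$$\operatorname{Var}\big(m^k_{t+1}\mid\mathcal F_t\big)=X^k_t-\Big(\sqrt{X^k_t}-\iota\Big)^2\le2\iota\sqrt{X_t^k}\le4\iota .$$
Summing over $t$ gives $\mathbb E(m^k_{\tau'})^2\le2b_k$.

The martingale $m^k$ moves only when cluster $k$ is pulled, and the next cluster to be pulled is $\mathcal F_t$-measurable. The $m^k$ are therefore orthogonal, and $\mathbb E(\sum_km^k_{\tau'})^2\le2b$.

Finally, $z-1\ge2(\sqrt z-1)$, so $L\ge2\sum_km^k_{\tau'}-2\sum_kI^k_{\tau'}$. Hence $\mathbb EL_-\le2\sqrt{2b}+b\le4\sqrt b$. ∎

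**Lemma B.2.** $\mathbb E(1-Q_{\tau'})_+\le2\,\mathbb EL_-+\sqrt{\mathbb EL_-}$.

*Proof.* Let $F^k_t=\sigma_t(V_k\le w')$ and $r=q/(1-q)$. Then $\prod_kF^k_0=1-q$ and $qX^k_t=1-(1-q)F^k_t/F^k_0$. Rearranging gives
$$0\le F^k_t/F^k_0=1-r(X^k_t-1)\le e^{-r(X^k_t-1)} .$$
It follows that
$$1-Q_{\tau'}=\frac1r\Big(\prod_k\frac{F^k_{\tau'}}{F^k_0}-1\Big)\le\frac{e^{rL_-}-1}{r}.$$
If $rL_-\le1$, the right side is at most $2L_-$. Otherwise $1-Q_{\tau'}\le1<rL_-$. In both cases $(1-Q_{\tau'})_+\le(2+r)L_-$.

On the other hand, $\mathbb EQ_{\tau'}=1$ and $Q\le1/q$. So $\mathbb E(1-Q_{\tau'})_+=\mathbb E(Q_{\tau'}-1)_+\le1/r$. The lemma follows because $\min\{(2+r)y,\,1/r\}\le2y+\sqrt y$ for all $y\ge0$. ∎

Since $(1-Q_\tau)_+\le1$, combining (9), (10) and the two lemmas gives
$$\mathbb E(1-X^1_\tau Q_\tau)_+\le2\sqrt b+b+8\sqrt b+2b^{1/4}\le13\,b^{1/4}.\qquad∎$$

## C Proof of Theorem 2.1 (Committed Policies)

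*Upper bound.* Pull arm 1 once, at a regret of at most $3d$. If $\theta_1<1/2$, pull arm 2 from then on, which is optimal. Otherwise pull arm 3 until it pays a nonzero reward, and then pull the best arm. The regret is at most $3d+q/\eta\le1/(\eta^2\sqrt T)$.

*Lower bound.* Fix a committed policy and let $n=\lfloor T/2\rfloor$. We can generate in advance the arms and observations of its first $n$ visits to cluster 2. This record is independent of $\theta_1$. Let $n_3$ be the number of pulls of arm 3 in the record.

*Case 1: $\mathbb P(n_3>1/(16\eta))\ge1/16$.* Consider the event $\theta_1<1/2$, which has probability at least $1/2$. On it, each pull of arm 1 costs at least $d$, and each pull of arm 3 costs at least $1/8$. The policy either pulls arm 1 at least $T/2$ times or uses the whole record. So its regret on this event is at least $\min\{dT/2,\,n_3/8\}$. Since $dT/2\ge1/(16\eta)$, the expected regret is at least
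$$\frac12\cdot\frac1{16}\cdot\frac1{128\eta}=\frac{2^{-12}}{\eta}.$$

*Case 2: $\mathbb P(n_3>1/(16\eta))<1/16$.* The record contains a nonzero reward from arm 3 with probability at most $1/16+\eta/(16\eta)=1/8$.

Condition on $\theta_1=1/2$. Couple the system with a modified one in which arm 3 always pays $0$. Their first $n$ rounds agree with probability at least $7/8$.

In the modified system only arm 2 is informative about $\theta_2$. By the chain rule, the KL divergence between the laws of the first $n$ rounds under $\theta_2=1$ and $\theta_2=-1$ is at most
$$n\cdot2d\log\frac{1+2d}{1-2d}\le16d^2n\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

The best cluster is cluster 2 if $\theta_2=1$ and cluster 1 otherwise. In each of the first $n$ rounds, the modified system therefore selects the wrong cluster with probability at least $3/8$. The original system does so with probability at least $1/4$. Each such round costs at least $d$. Since $n\ge T/3$, the expected regret is at least $qnd/4\ge1/(192\eta)$. ∎

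## D An Auxiliary Result

**Lemma D.1.** *Every belief satisfies $\Delta+\delta\le N^{1/p}\le(1+\epsilon)^5(\Delta+\delta)$ and $1/T\le\Phi\le2$. In particular, (1) holds.*

*Proof.* *Lower bound on $N$.* Take any chart, with arm $a\in\mathcal C_j$. If the intervals $(V_j,W_j)$ and $(w_{i-1},w_i)$ intersect, then $V_j<w_i$ and $W_j>w_{i-1}$. Hence
$$(W_j-V_j)_+\le\sum_{i\ge1}(w_i-w_{i-1})\,\mathbf 1\{V_j<w_i,\ W_j>w_{i-1}\}. \tag{11}$$
Since $V-\mu_a=(V_j-\mu_a)+(W_j-V_j)_+$, we get
$$\Big(\sum_ix_i^p\Big)^{1/p}\ge\sum_ix_i\ge c_a+\delta\ge\Delta+\delta.$$

*Upper bound on $N$.* Let $a\in\mathcal C_j$ be greedy. For $m\in[G]$ put
$$y_m=\rho(V_j<m/G),\qquad z_m=\rho\big(W_j>(m-1)/G\big).$$
The interval $(GV_j,\,GW_j+1)$ contains at most $G(W_j-V_j)_++2$ integers. By independence,
$$\frac1G\sum_my_mz_m\le\mathbb E_\rho(W_j-V_j)_++\epsilon\delta .$$

Let $\bar y_m=\max(y_m,\epsilon\delta)$ and $\bar z_m=\max(z_m,\epsilon\delta)$. Split $[G]$ into maximal runs of consecutive indices on which both $\lfloor\log_{1+\epsilon}\bar y_m\rfloor$ and $\lfloor\log_{1+\epsilon}\bar z_m\rfloor$ are constant. Each of these two sequences is monotone and takes at most $\Lambda+2$ values. So there are at most $2\Lambda+3$ runs.

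Form a chart with arm $a$ in which the run $\{m_1,\dots,m_2\}$ gives the interval $[(m_1-1)/G,\,m_2/G]$. The corresponding term is $(m_2-m_1+1)\,y_{m_2}z_{m_1}/G$. For every $m$ in the run,
$$y_{m_2}z_{m_1}\le(1+\epsilon)^2\,\bar y_m\bar z_m\le(1+\epsilon)^2(y_mz_m+\epsilon\delta).$$
Summing over the runs and adding $x_0$ gives
$$\sum_{i\ge0}x_i\le(1+\epsilon)^2\big(c_a+\delta+2\epsilon\delta\big)\le(1+\epsilon)^4(\Delta+\delta).$$
The chart has at most $2\Lambda+4$ terms. By Hölder's inequality and the definition of $p$,
$$N^{1/p}\le(2\Lambda+4)^{1/p-1}\sum_ix_i\le(1+\epsilon)^5(\Delta+\delta).$$
Since $(1+\epsilon)^{-5}\ge1-5\epsilon$, this gives the first part of (1).

*Bounds on $\Phi$.* Both $N$ and $S$ are at least $\delta^p\ge\delta$, so $\Phi\ge\sqrt\delta=1/T$. The bound just proved gives $N\le2$. The level $w=0$ gives $S\le(1+\delta)^p+\delta^p\le2$. Hence $\Phi\le2$. ∎
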